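\documentclass[10pt]{article}
\usepackage[papersize={19cm,25cm},body={15cm,21cm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\opt}{opt}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{The Cost of Locality in the Quaternion Tensor\\ Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

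\begin{abstract}
The truncated quaternion tensor singular value decomposition is the best approximation of a given tubal rank. Its factors generally have full tubes, even when the tensor is a convolution kernel with few nonzero slices. We study the accuracy that is lost when the factors are confined to a stencil of radius $N$. Consider a real, complex or quaternion tensor with $d$ circulant modes, exponentially decaying slices, and a singular value gap at the truncation rank. We prove that the loss in squared error is either exponentially small in $N$ or of exact order $N^{-k}$, for an integer $2\le k\le d$. The same alternative holds, with no gap assumption, for almost every tensor of a given stencil radius. In the gapped quaternion case, the 1-by-1 blocks of the Fourier block diagonalization carry signs, known in physics as the Kane--Mele invariant. Nontrivial signs give exactly $k=\min(d,4)$, and for $d\le3$ trivial signs give the exponential rate. For gapped quaternion tensors with $d\le4$ and at least $2^{d-1}+2$ rows and columns, these rates are attained by exactly orthonormal factors with finite stencils. One pure quaternion kernel with five nonzero slices exhibits the three rates $N^{-2}$, $N^{-3}$ and $N^{-4}$.
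\end{abstract}

\section{Introduction}

We first fix the notation. The real numbers, complex numbers and quaternions are $\R$, $\C$ and $\Q$, and $\F$ is any one of them. The quaternion units are $\mathtt i,\mathtt j,\mathtt k$, while $\iota=\sqrt{-1}$ is the unit used in Fourier series. Matrices are bold, tensors are calligraphic, and $|\m M|$ is the Frobenius norm of a matrix. The torus $\T^d=(\R/2\pi\Z)^d$ has total measure one. Positive constants $c,C$ may depend on the given tensor, but not on $N$.

A \emph{tensor with $d$ circulant modes} is a square summable family $\cA=(\cA_a)_{a\in\Z^d}$ of slices $\cA_a\in\F^{n_1\times n_2}$. We put
$$
(\mathcal X\star\mathcal Y)_a=\sum_b\mathcal X_b\mathcal Y_{a-b},\qquad (\cA^*)_a=(\cA_{-a})^*,
$$
$$
\|\cA\|^2=\sum_a|\cA_a|^2,\qquad \|\cA\|_1=\sum_a|\cA_a|,\qquad \tail_N(\cA)^2=\sum_{|a|_\infty>N}|\cA_a|^2 .
$$
The tensor has \emph{radius $N$} if $\tail_N(\cA)=0$. It \emph{decays exponentially} if $|\cA_a|\le Ce^{-c|a|_\infty}$. Filters for signals, images and videos have $d=1,2,3$ respectively.

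\subsection{Quaternion Block Circulant Matrices}

When the index $a$ is reduced modulo $m$, the product $\star$ becomes the t-product \cite{KM,MSL}, and multiplication by $\cA$ is a $d$-level block circulant matrix. For $\F=\Q$ and $d=1$, Pan and Ng \cite{PN} split this matrix by the quaternion Fourier transform. Each pair of distinct frequencies $\theta,-\theta$ gives a 2-by-2 block, and each frequency with $\theta=-\theta$ gives a 1-by-1 block. From this they obtained the quaternion tensor singular value decomposition (QT-SVD) and a best low-rank approximation theorem.

We use the complex form of this splitting. For $\F=\Q$, put $\kappa=2$, let $\Psi$ replace each entry $x+y\mathtt j$ $(x,y\in\C)$ by the block $\left(\begin{smallmatrix}x&y\\-\bar y&\bar x\end{smallmatrix}\right)$, and put
$$
\tau(\m M)=\m J\overline{\m M}\m J^{-1},\qquad \m J=\Psi(\mathtt j\m I),
$$
with identity matrices of the appropriate sizes. For $\F=\R$ or $\C$, put $\kappa=1$ and let $\Psi$ be the identity. For $\F=\R$ we take $\m J=\m I$. The map $\tau$ preserves products, adjoints and singular values, and its fixed points are the matrices $\Psi(\m B)$. The \emph{symbol} of $\cA$ is
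$$
\m A(\theta)=\sum_a\Psi(\cA_a)e^{\iota a\cdot\theta}.
$$
We call a matrix function \emph{symmetric} if $\m A(-\theta)=\tau(\m A(\theta))$. For $\F=\C$ this condition is void. The symbols of tensors over $\F$ are exactly the square integrable symmetric functions, and $\star$ becomes the pointwise product. We identify a tensor with its symbol. Thus $\|\m A\|^2=\kappa^{-1}\int|\m A(\theta)|^2d\theta$, and we use $\|\cdot\|$ and $\tail_N$ in this sense for nonsymmetric functions as well. The essential supremum of the spectral norm is $\|\m A\|_\infty$. The 1-by-1 blocks correspond to the set
$$
\Xi=\{0,\pi\}^d .
$$

Fix $1\le r<\min(n_1,n_2)$ and put $\rho=\kappa r$. Let $\sigma_1(\theta)\ge\sigma_2(\theta)\ge\cdots$ be the singular values of $\m A(\theta)$. If $\mathcal X$ has $n_1\times r$ slices and $\mathcal Y$ has $r\times n_2$ slices, the Eckart--Young theorem at each frequency gives
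$$
\|\cA-\mathcal X\star\mathcal Y\|^2\ \ge\ \opt_r:=\frac1\kappa\int_{\T^d}\sum_{j>\rho}\sigma_j(\theta)^2\,d\theta .
$$
This is the error of the truncated tensor SVD. We say that $\cA$ is \emph{gapped} if it decays exponentially and $\sigma_\rho(\theta)>\sigma_{\rho+1}(\theta)$ for all $\theta$.

\subsection{The Contribution}

On a periodic grid the optimal factors generally have $m^d$ nonzero slices. If $\cA$ is a small filter, they are far more expensive to store than $\cA$ itself. The best approximation theorem then leads to compression only if small factors come close to $\opt_r$. We therefore study
\begin{equation}\label{delta}
\delta_N=\inf\big\{\|\cA-\mathcal X\star\mathcal Y\|^2:\ \mathcal X,\mathcal Y\text{ have radius }N\big\}-\opt_r ,
\end{equation}
where the factors are over $\F$ and have inner dimension $r$. No bound is imposed on their norms or condition numbers. The results are as follows.

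\begin{enumerate}
\item A gapped tensor has an index $k\in\{2,\dots,d\}\cup\{\infty\}$. If $k=\infty$, then $\delta_N\le Ce^{-cN}$. Otherwise $cN^{-k}\le\delta_N\le CN^{-k}$ (Theorems \ref{thm:rate} and \ref{thm:index}).
\item Almost every tensor of a given radius $K\ge1$ is either gapped, or has $d\ge3$ and $cN^{-2}\le\delta_N\le CN^{-2}$ (Theorem \ref{thm:generic}).
\item A gapped quaternion tensor has a sign at each point of $\Xi$. If the signs are nontrivial, then $k=\min(d,4)$. If they are trivial and $d\le3$, then $k=\infty$ (Theorem \ref{thm:index}).
\item For gapped quaternion tensors with $d\le4$ and $n_1,n_2\ge2^{d-1}+2$, the same rates are attained by $\mathcal U\star\mathcal S\star\mathcal V^*$, where all three factors have radius $N$ and $\mathcal U,\mathcal V$ are exactly orthonormal (Theorem \ref{thm:orth}). The core $\mathcal S$ is not required to be diagonal.
\end{enumerate}
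The slowest rate among gapped tensors is given in the following table.
\begin{center}
\begin{tabular}{c|cccc}
 & $d=1$ & $d=2$ & $d=3$ & $d\ge4$\\ \hline
real & $e^{-cN}$ & $e^{-cN}$ & $e^{-cN}$ & $N^{-4}$\\
complex & $e^{-cN}$ & $N^{-2}$ & $N^{-2}$ & $N^{-2}$\\
quaternion & $e^{-cN}$ & $N^{-2}$ & $N^{-3}$ & $N^{-4}$
\end{tabular}
\end{center}

Section 2 proves the rates, and Section 3 computes the index. Section 4 constructs orthonormal factors. Section 5 contains examples and applications, including the statement for finite periodic grids. Section 6 concludes.

\subsection{Remarks}

The QT-SVD with full tubes has been developed further in \cite{HK,ZZL}, and quaternion block circulant matrices are used as network layers in \cite{FAP}. Singular values of convolutional layers are computed from the symbol in \cite{SGL}. For analytic decompositions when $d=1$, see \cite{BN}.

The closest earlier work concerns Wannier functions, that is, localized orthonormal bases for spectral subspaces of periodic operators. The qualitative facts that we use come from there. For $d\le3$, exponentially decaying bases exist in the real case \cite{Pa,FMP1}. In the quaternion case they exist exactly when the invariant of Kane and Mele is trivial \cite{KaM,FKM,DG,FMP2}. Hence the exponential case of Theorem \ref{thm:rate} and the assertions $k=\infty$ in Theorem \ref{thm:index} are known in substance. We include their short proofs. Monaco, Panati, Pisante and Teufel \cite{MPPT} found the optimal Sobolev regularity of such bases in the complex case with $d\le3$. Read \cite{Re} studied obstructions to exactly compactly supported bases. Our shifted grids and dual grids follow a device from the theory of Sobolev maps \cite{HL}.

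To our knowledge, the two-sided rates for \eqref{delta}, the exponent $\min(d,4)$ and the exactly orthonormal approximations for $d\ge2$ are new. For $d=1$, approximation by polynomial unitary loops is treated in \cite{PS,OS}.

\begin{example}\label{ex}
Let $r=1$ and $d\ge2$. Let $\cA$ be the pure quaternion tensor whose only nonzero slices are
$$
\cA_0=\begin{pmatrix}8\mathtt k&0\\0&4\mathtt k\end{pmatrix},\qquad
\cA_{\pm e_1}=\begin{pmatrix}-\mathtt k&\pm\mathtt j\\ \pm\mathtt j&\mathtt k\end{pmatrix},\qquad
\cA_{\pm e_2}=\begin{pmatrix}-\mathtt k&\mp\mathtt i\\ \mp\mathtt i&\mathtt k\end{pmatrix}.
$$
As an image filter $(d=2)$, it has $\delta_N$ of exact order $N^{-2}$. As a filter applied to each frame of a video $(d=3)$, it has $\delta_N$ of exact order $N^{-3}$. So the factors gain a power of $N$ by extending along a mode in which $\cA$ does not extend at all. A second such mode gives $N^{-4}$, and further modes do not improve the order. These claims are verified in Section 5.1.
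\end{example}

\section{Local Low-Rank Approximation}

\subsection{Preliminaries}

From now on $\cA$ decays exponentially, so $\m A$ is real analytic. We put $\gamma=\sigma_\rho^2-\sigma_{\rho+1}^2$ and assume that $\gamma>0$ almost everywhere. On $\{\gamma>0\}$, let $\m P(\theta)$ be the orthogonal projector onto the first $\rho$ left singular vectors. It is real analytic and symmetric, and the truncated tensor SVD is $\m A_r=\m P\m A$.

\begin{defn}
A \emph{frame} on a set $\Omega=-\Omega$ is a continuous symmetric function $\m U:\Omega\to\C^{\kappa n_1\times\rho}$ with $\m U^*\m U=\m I$ and $\m U\m U^*=\m P$. A \emph{measurable frame} is a measurable function with the same algebraic properties almost everywhere on $\T^d$.
\end{defn}

For $\m B$ of full column rank, write $\pol(\m B)=\m B(\m B^*\m B)^{-1/2}$. If $\m G$ is continuous and symmetric with $\rho$ columns, and $\m P\m G$ has rank $\rho$ on $\Omega$, then $\pol(\m P\m G)$ is a frame on $\Omega$.

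Let $D_N$ be the tensor product de la Vall\'ee Poussin mean. It preserves symmetry, $D_N\m F$ has radius $2N$, and
\begin{equation}\label{dvp}
\|D_N\m F\|_\infty\le3^d\|\m F\|_\infty,\qquad \|\m F-D_N\m F\|\le\tail_N(\m F).
\end{equation}

\begin{lemma}\label{lem:excess}
Let $\m M$ be a complex matrix with $\sigma_\rho>0$, and let $\m M_\rho$ be its truncated SVD. If $\rank\m Z\le\rho$, then
$$
\Big(1-\frac{\sigma_{\rho+1}}{\sigma_\rho}\Big)|\m Z-\m M_\rho|^2\ \le\ |\m M-\m Z|^2-|\m M-\m M_\rho|^2\ \le\ 2|\m Z-\m M_\rho|^2 .
$$
\end{lemma}

\begin{proof}
Put $\m T=\m M-\m M_\rho$ and $\Delta=\m Z-\m M_\rho$. The middle term equals $|\Delta|^2-2\operatorname{Re}\langle\m T,\Delta\rangle$. If $t$ is real and $|t|\sigma_{\rho+1}\le\sigma_\rho$, then $\m M_\rho$ is a best rank-$\rho$ approximation of $\m M_\rho+t\m T$. This gives $|\Delta|^2-2t\operatorname{Re}\langle\m T,\Delta\rangle\ge0$. Hence $2|\operatorname{Re}\langle\m T,\Delta\rangle|\le(\sigma_{\rho+1}/\sigma_\rho)|\Delta|^2$.
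\end{proof}

\begin{lemma}\label{lem:upper}
Every measurable frame $\m U$ satisfies $\delta_{4N}\le C\big(\tail_N(\m U)^2+\tail_N(\m A)^2\big)$, with $C$ independent of $\m U$.
\end{lemma}

\begin{proof}
Take $\m X=D_N\m U$ and $\m Y=\m X^*D_N\m A$. Since $\m A_r=\m U\m U^*\m A$, \eqref{dvp} gives $\|\m X\m Y-\m A_r\|\le C(\tail_N(\m U)+\tail_N(\m A))$. Now integrate the upper bound in Lemma \ref{lem:excess}.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\lambda\ge0$ be Lipschitz on $\T^d$ and positive almost everywhere. Let $\m F$ be smooth on $\{\lambda>0\}$, with $|\partial^\alpha\m F|\le C_0\lambda^{-|\alpha|}$ for $0\le|\alpha|\le d$. Then
\begin{equation}\label{tail}
\tail_N(\m F)^2\le C\int_{\T^d}\min\{1,(N\lambda)^{-2d}\}\,d\theta ,
\end{equation}
where $C$ depends only on $d$, $C_0$ and the Lipschitz constant. If $\meas\{\lambda<t\}\le Ct^k$ for all $t>0$, with $1\le k\le d$, then the integral is $O(N^{-k})$.
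\end{lemma}

\begin{proof}
Mollifying the indicator of $\{\lambda\ge2/N\}$ gives a function $\chi$ that vanishes on $\{\lambda\le1/N\}$, equals one on $\{\lambda\ge3/N\}$, and satisfies $|\partial^\alpha\chi|\le CN^{|\alpha|}$. Then $\|\m F-\chi\m F\|^2\le C\meas\{\lambda<3/N\}$. By Parseval's identity and the Leibniz rule,
$$
\tail_N(\chi\m F)^2\le N^{-2d}\sum_{j=1}^d\|\partial_j^d(\chi\m F)\|^2\le C\int_{\lambda>1/N}(N\lambda)^{-2d}\,d\theta .
$$
This proves \eqref{tail}. The last assertion follows by summing over dyadic ranges of $\lambda$, since $k<2d$.
\end{proof}

The next lemma is the source of the lower bounds. For $I\subset\{1,\dots,d\}$, let $\pi_I$ delete the coordinates in $I$. The one-point space $\T^0$ has measure one.

\begin{lemma}\label{lem:shadow}
Let $\Omega\subset\{\gamma>0\}$ be compact, and let $I$ have $k\ge1$ elements. For factors $\m X,\m Y$ of radius $N$, put
$$
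e=\|\m A-\m X\m Y\|^2-\opt_r,\qquad B=\{\theta\in\Omega:\ \rank\m P(\theta)\m X(\theta)<\rho\}.
$$
Then $\meas\pi_I(B)\le C(N^ke+N^{-1})$, with $C$ independent of $\m X$ and $\m Y$.
\end{lemma}

\begin{proof}
We may assume that $e\le1$ and that $N$ is large. The product $\m Z=\m X\m Y$ has radius $2N$ and $\|\m Z\|\le C$, so $\|\m Z\|_\infty\le CN^{d/2}$. Fix a smooth real function $\chi$ that is supported in $\{\gamma>0\}$ and equals one on $\Omega$. The excess error is nonnegative at every frequency, so Lemma \ref{lem:excess} gives $\|\chi(\m Z-\m A_r)\|^2\le Ce$.

In $\chi\m Z-\chi\m A_r$, replace the smooth functions $\chi$ and $\chi\m A_r$ by their Fourier sums of radius $N$. These sums converge uniformly, faster than any power of $N$. We obtain a function $\m G$ of radius $3N$ with
$$
\|\m G-\chi(\m Z-\m A_r)\|_\infty\le CN^{-d},\qquad \|\m G\|^2\le C(e+N^{-2d}).
$$
On $B$ the matrix $\m P\m Z$ has rank less than $\rho$, so $|\m Z-\m A_r|\ge|\m P\m Z-\m A_r|\ge\sigma_\rho\ge c$. Thus $|\m G|\ge c/2$ on $B$.

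Fix the coordinates outside $I$ at a point of $\pi_I(B)$. The Cauchy--Schwarz inequality for the Fourier coefficients in the other variables $\theta_I$ gives
$$
c^2/4\le\max_{\theta_I}|\m G|^2\le(6N+1)^k\int_{\T^k}|\m G|^2\,d\theta_I .
$$
Integrating over $\pi_I(B)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $\cA$ be gapped.
\begin{itemize}
\item[(a)] There is a smooth unitary function $\m W$ on $\T^d\times\R^d$ such that
$$
\m W(\theta,v)\m P(\theta)\m W(\theta,v)^*=\m P(\theta+v),\qquad \m W(-\theta,-v)=\tau(\m W(\theta,v)),\qquad \m W(\theta,0)=\m I .
$$
\item[(b)] Let $v:\Omega\to\R^d$ be continuous and odd, and let $\m U_0$ be a frame on $\{\theta+v(\theta):\theta\in\Omega\}$. Then $\m W(\theta,v(\theta))^*\m U_0(\theta+v(\theta))$ is a frame on $\Omega$.
\item[(c)] If a closed set has a frame, then some neighborhood of it has a real analytic frame.
\end{itemize}
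\end{lemma}

\begin{proof}
For (a) we use Kato's transport \cite{Ka}. Put $\m P_t=\m P(\theta+tv)$ and solve $\dot{\m W}_t=[\dot{\m P}_t,\m P_t]\m W_t$ with $\m W_0=\m I$. The commutator is skew-Hermitian, and $\m W_t^*\m P_t\m W_t$ has derivative zero. Take $\m W=\m W_1$. Its symmetry follows from uniqueness of the solution. Part (b) follows from (a).

For (c), extend the frame to a continuous matrix function $\m G$ on $\T^d$, and average it with $\tau(\m G(-\theta))$. Let $\m G'$ be a sufficiently close Fej\'er mean of the result, and take $\pol(\m P\m G')$.
\end{proof}

\subsection{Gapped Tensors}

Cut each circle at $\pm\pi/2$. This divides $\T^d$ into $2^d$ cubes, centered at the points of $\Xi$. The $j$-skeleton of this cell complex is
$$
\Gamma_j=\{\theta:\ \theta_i=\pm\pi/2\text{ for at least }d-j\text{ indices }i\},\qquad 0\le j\le d .
$$

\begin{defn}
The \emph{index} $k$ of a gapped tensor is the least $j$ such that $\Gamma_j$ has no frame. If $\Gamma_d=\T^d$ has a frame, then $k=\infty$.
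\end{defn}

The finite set $\Gamma_0$ is disjoint from $\Xi$ and always has a frame, so $k\ge1$.

\begin{theorem}\label{thm:rate}
Let $\cA$ be a gapped tensor of index $k$.
\begin{itemize}
\item[(i)] If $k=\infty$, there is an exponentially decaying frame on $\T^d$, and $\delta_N\le Ce^{-cN}$.
\item[(ii)] If $k\le d$, then $cN^{-k}\le\delta_N\le CN^{-k}$ for all $N\ge1$. Every measurable frame satisfies $\tail_N(\m U)^2\ge cN^{-k}$, and some measurable frame satisfies $\tail_N(\m U)^2\le CN^{-k}$ for all $N\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
Both $\delta_N$ and $\tail_N$ are nonincreasing, so it suffices to treat large $N$. Part (i) follows from Lemma \ref{lem:transport}(c) and Lemma \ref{lem:upper}. Let $k\le d$.

\emph{Lower bound.} For $t\in(0,\pi)^d$, let $\Gamma_k(t)$ be the set where $\theta_i=\pm t_i$ for at least $d-k$ indices. In each coordinate take the odd piecewise linear map that fixes $0$ and $\pi$ and sends $\pi/2$ to $t_i$. The product of these maps has the form $\theta+v(\theta)$ with $v$ continuous and odd, and it carries $\Gamma_k$ onto $\Gamma_k(t)$. By Lemma \ref{lem:transport}(b), no $\Gamma_k(t)$ has a frame.

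Take any factors of radius $N$, and define $e$ and $B$ as in Lemma \ref{lem:shadow} with $\Omega=\T^d$. The set $B$ meets every $\Gamma_k(t)$, since otherwise $\pol(\m P\m X)$ would be a frame there. So for each $t$ there are a $k$-element set $I$ and a choice of signs with $(\pm t_i)_{i\notin I}\in\pi_I(B)$. For fixed $I$ and fixed signs, this holds for a fraction at most $2^{d}\meas\pi_I(B)$ of all $t$. Therefore
$$
1\le4^d\sum_I\meas\pi_I(B)\le C(N^ke+N^{-1}),
$$
and $\delta_N\ge cN^{-k}$. Lemma \ref{lem:upper} then gives the lower bound for frames.

\emph{Upper bound.} Let $\m U_0$ be a real analytic frame near $\Gamma_{k-1}$. Put $s_i=\sin\theta_i$, and let $\lambda(\theta)$ be the $k$-th smallest of $|s_1|,\dots,|s_d|$. This function is Lipschitz, and $\meas\{\lambda<t\}\le Ct^k$. On $\{\lambda>0\}$ define
$$
w=\Big(\sum_{\#I=k}\Big(\sum_{i\in I}s_i^2\Big)^{-1}\Big)^{1/2}.
$$
Every inner sum is at least $\lambda^2$, and the smallest is at most $k\lambda^2$. Hence $w\ge1/(\sqrt k\lambda)$ and $|\partial^\alpha w|\le C\lambda^{-1-|\alpha|}$.

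Let $\chi$ be a smooth even function on $\R$ that vanishes near zero and equals one outside $(-1/\sqrt k,1/\sqrt k)$. With $\theta_i\in(-\pi,\pi]$, put
$$
v_i(\theta)=\chi(s_iw)\Big(\frac\pi2\operatorname{sgn}\theta_i-\theta_i\Big).
$$
The first factor vanishes near the jumps of the second, so $v$ is smooth and odd on $\{\lambda>0\}$. Derivatives of $\chi$ contribute only where $|s_i|\le\lambda$, so $|\partial^\alpha v|\le C\lambda^{-|\alpha|}$.

At least $d-k+1$ indices satisfy $|s_i|\ge\lambda$, and for these $\theta_i+v_i=\pm\pi/2$. Thus $\theta+v(\theta)\in\Gamma_{k-1}$, and Lemma \ref{lem:transport}(b) gives a frame $\m U$ on $\{\lambda>0\}$. It is a fixed smooth function of $(\theta,v(\theta))$, which stays in a compact set. The chain rule gives $|\partial^\alpha\m U|\le C\lambda^{-|\alpha|}$. Lemmas \ref{lem:tail} and \ref{lem:upper} complete the proof.
\end{proof}

\begin{remark}\label{rem:open}
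Among tensors of a fixed radius, the gapped ones form an open set on which the index is locally constant. Indeed, if $\m P'$ is uniformly close to $\m P$, then $\pol(\m P'\m U)$ is a frame for $\m P'$ whenever $\m U$ is one for $\m P$.
\end{remark}

\subsection{Almost All Tensors}

\begin{theorem}\label{thm:generic}
Fix $\F,d,n_1,n_2,r$ and $K\ge1$. For Lebesgue almost every tensor $\cA$ of radius $K$, either $\cA$ is gapped, or $d\ge3$ and $cN^{-2}\le\delta_N\le CN^{-2}$ for all $N\ge1$.
\end{theorem}

\begin{proof}
\emph{The exceptional set.} Let $\Sigma$ be the set of complex $\kappa n_1\times\kappa n_2$ matrices with $\sigma_\rho=\sigma_{\rho+1}$. Let $\Sigma^\circ$ be the dense subset where this value is positive and differs from all other singular values. Near a point of $\Sigma^\circ$, the two corresponding eigenvectors of $\m M\m M^*$ span a plane that depends smoothly on $\m M$. In a smooth orthonormal basis of the plane, $\m M\m M^*$ acts as a 2-by-2 Hermitian matrix. Its traceless part $h(\m M)\in\R^3$ is a submersion whose zero set is locally $\Sigma^\circ$.

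For $\theta\notin\Xi$ the real linear map $\cA\mapsto\m A(\theta)$ is onto. This holds because some $\sin\theta_j$ is nonzero and every complex matrix has the form $\Psi(\m B)+\iota\Psi(\m B')$. We discard four null sets of tensors.
\begin{enumerate}
\item Those with $\gamma(\xi)=0$ for some $\xi\in\Xi$.
\item Those for which $\m A$ is not transversal to $\Sigma^\circ$ on $\T^d\setminus\Xi$. This set is null by the parametric transversality theorem.
\item Those for which $\m A(\T^d\setminus\Xi)$ meets $\Sigma$ but not $\Sigma^\circ$. The tensors for which it meets $\Sigma^\circ$ form a semialgebraic set $S$. By surjectivity, the discarded tensors lie in the null set $\overline S\setminus S$.
\item Those for which $\gamma^{-2}$ is not locally integrable on $\T^d\setminus\Xi$. The Jacobian of the complex SVD contains the factor $\prod_{i<j}(\sigma_i^2-\sigma_j^2)^2$, so $(\sigma_\rho^2-\sigma_{\rho+1}^2)^{-2}$ is locally integrable on the matrix space. Surjectivity and Fubini's theorem show that this set is null.
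\end{enumerate}
Suppose that a remaining tensor is not gapped. Then $h\circ\m A$ has a zero $\theta_0$ at which its derivative has rank three, so $d\ge3$. With $s=(\sin\theta_1,\dots,\sin\theta_d)$, items 1 and 4 give
\begin{equation}\label{int}
\int_{\T^d}\gamma^{-2}|s|^{-2}\,d\theta<\infty .
\end{equation}

\emph{Lower bound.} Order the coordinates so that $\theta=\theta_0+(x,y)$, where $x\in\R^3$ and the $x$-derivative of $h\circ\m A$ at $\theta_0$ is invertible. Choose a small $\eta>0$ and then a small closed ball $O$ about $y=0$. The map $h\circ\m A$ does not vanish on
$$
\Omega=\{\eta\le|x|_\infty\le2\eta,\ y\in O\},
$$
and it has degree $\pm1$ on each surface $\{|x|_\infty=t\}\times\{y\}$ in $\Omega$.

On such a surface the range of $\m P$ is the sum of a trivial bundle of rank $\rho-1$ and the pullback of the Hopf line bundle by $h/|h|$. Its first Chern number is $\pm1$, so $\m P\m X$ loses rank somewhere on each surface. For every $(t,y)$, one of the points $(\pm t,y)$ therefore lies in $\pi_I(B)$ for a two-element set $I\subset\{1,2,3\}$. One of these projections has measure at least $c$, and Lemma \ref{lem:shadow} gives $\delta_N\ge cN^{-2}$.

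\emph{Upper bound.} Let $\m G_0,\dots,\m G_d$ be independent standard Gaussian matrices in $\F^{n_1\times r}$, and put
$$
\m G=\Psi(\m G_0)+\iota\sum_js_j\Psi(\m G_j),\qquad \beta=\sigma_{\min}(\m P\m G),\qquad\lambda=\gamma\beta ,
$$
with $\lambda=0$ where $\gamma=0$. The function $\m G$ is symmetric. For fixed $\theta$, it is distributed as the sum of a standard complex Gaussian matrix multiplied by $c|s|$ and an independent matrix.

Write $\m P\m G$ as a $\rho\times\rho$ matrix in an orthonormal basis of the range of $\m P$. If $\beta<t$, some column is within $\sqrt\rho\,t$ of the span of the others. This has probability at most $Ct^2|s|^{-2}$. By \eqref{int}, the expectation of $\meas\{\lambda<t\}$ is at most $Ct^2$. So the integral in \eqref{tail} has expectation $O(N^{-2})$. For each $N$ we can choose an outcome with $\lambda>0$ almost everywhere, all $|\m G_j|\le C$, and this integral at most $CN^{-2}$.

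If part of the spectrum of a Hermitian matrix is separated from the rest by $g$, the resolvent integral shows that the derivatives of order $j$ of its spectral projector are $O(g^{-j})$. Applied to $\m A\m A^*$, this gives $|\partial^\alpha\m P|\le C\gamma^{-|\alpha|}$. Applied to the positive and negative spectra of $\left(\begin{smallmatrix}0&\m B\\\m B^*&0\end{smallmatrix}\right)$, it shows that the derivatives of order $j$ of $\pol$ at $\m B$ are $O(\sigma_{\min}(\m B)^{-j})$.

It follows that $|\nabla\beta|\le C/\gamma$, so $\lambda$ is Lipschitz. It also follows that $\m U=\pol(\m P\m G)$ satisfies $|\partial^\alpha\m U|\le C\lambda^{-|\alpha|}$. The constants do not depend on the chosen outcome. Lemmas \ref{lem:tail} and \ref{lem:upper} give $\delta_N\le CN^{-2}$.
\end{proof}

\section{The Index of a Quaternion Tensor}

We will use the following standard \emph{extension principle}. Suppose that an involution permutes the cells of a finite complex. Let a symmetric section of a fiber bundle be given on an invariant subcomplex that contains every cell mapped to itself. If the other cells have dimension at most $j$ and the fiber is $(j-1)$-connected, then the section extends symmetrically. To see this, proceed by dimension, extend over one cell of each pair, and reflect.

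\subsection{Signs of the 1-by-1 Blocks}

In this subsection $\cA$ is gapped and $\F$ is $\R$ or $\Q$. Let $L(\theta)$ be the $\rho$-th exterior power of the range of $\m P(\theta)$, which is a complex line. Write $\wedge\m U$ for the exterior product of the columns of $\m U$. The map $x\mapsto\m J\bar x$ induces an antilinear map on exterior products, again denoted by $\tau$. It satisfies $\tau^2=1$, because $\rho$ is even when $\F=\Q$. Since $\det\m J=1$, we have $\wedge\tau(\m U)=\tau(\wedge\m U)$.

\begin{lemma}\label{lem:det}
\begin{itemize}
\item[(a)] There is a continuous unit section $\omega$ of $L$ on $\T^d$ with $\omega(-\theta)=\tau\omega(\theta)$.
\item[(b)] Let $\Omega$ be $\T^d$, or $\Gamma_j$ with $j\ge2$. Every continuous unimodular function on $\Omega$ with $f(-\theta)=\overline{f(\theta)}$ has the form $\pm e^{\iota(a\cdot\theta+\psi(\theta))}$, where $a\in\Z^d$ and $\psi$ is real, continuous and odd.
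\end{itemize}
\end{lemma}

\begin{proof}
(a) The pullback of $L$ by $\theta\mapsto-\theta$ is the conjugate bundle. This map acts as the identity on the torsion-free group $H^2(\T^d;\Z)$. Hence $c_1(L)=0$, and $L$ has a unit section $\omega_0$. Write $\tau\omega_0(-\theta)=g(\theta)\omega_0(\theta)$. The relation $\tau^2=1$ shows that $g$ is even. Its winding numbers therefore vanish, and $g=e^{\iota\varphi}$ with $\varphi$ real, continuous and even. Take $\omega=e^{\iota\varphi/2}\omega_0$.

(b) The set $\Omega$ is connected, and its inclusion in $\T^d$ is an isomorphism on fundamental groups. So $f=e^{\iota(a\cdot\theta+\psi)}$ with $\psi$ real and continuous. The function $\psi(\theta)+\psi(-\theta)$ is a constant in $2\pi\Z$. Subtract half of this constant from $\psi$.
\end{proof}

Now let $\F=\Q$ and $\xi\in\Xi$. The matrix $\m P(\xi)$ represents a quaternion projector, so there is a frame $\m U_\xi$ on $\{\xi\}$. Two such frames differ by a factor $\Psi(\m Q)$ with $\m Q$ quaternion unitary, and $\det\Psi(\m Q)=1$. Hence $\wedge\m U_\xi$ does not depend on the choice. Both $\wedge\m U_\xi$ and $\omega(\xi)$ are unit vectors of $L(\xi)$ fixed by $\tau$.

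\begin{defn}[\cite{KaM,FKM,DG}]
The \emph{signs} of $\cA$ are the numbers $\varepsilon(\xi)=\pm1$ given by $\wedge\m U_\xi=\varepsilon(\xi)\omega(\xi)$. They are \emph{trivial} if $\varepsilon(\xi)=\varepsilon(0)e^{\iota a\cdot\xi}$ on $\Xi$ for some $a\in\Z^d$.
\end{defn}

By Lemma \ref{lem:det}(b), triviality does not depend on $\omega$, and it means that $\omega$ can be chosen with $\varepsilon\equiv1$. Equivalently, the product of the four signs on each two-dimensional face of $\{0,\pi\}^d$ is $+1$. For $d=1$ the signs are always trivial.

The next lemma explains why the exponent stops at four. It is a form of the known relation between the signs and the parity of the second Chern number \cite{DG}.

\begin{lemma}\label{lem:BU}
Let $\F=\Q$, and let $G$ be the set of complex unitary $\rho\times\rho$ matrices of determinant $-1$. There is no continuous map $g:S^4\to G$ with $g(-x)=\tau(g(x))$.
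\end{lemma}

\begin{proof}
The space $G$ is homeomorphic to $SU(\rho)$, so it is 2-connected and $H_3(G)=\Z$. Identify $S^3$ with the unit quaternions, and put $g_0(x)=\Diag(\iota\Psi(x),\m I_{\rho-2})$. This is a symmetric map into $G$, and its class generates $H_3(G)$.

Let $g_1:S^3\to G$ be any symmetric map. By the extension principle on $S^2\times[0,1]$, the restrictions of $g_1$ and $g_0$ to the equator are symmetrically homotopic. Extending this homotopy over one hemisphere and reflecting, we may assume that they agree on the equator. On the upper hemisphere the two maps then define a difference class $z\in H_3(G)$. The antipodal map preserves the orientation of $S^3$, so $[g_1]-[g_0]=z+\tau_*z$. Since $\tau_*=\pm1$, this class is even. Thus $[g_1]\ne0$, and $g_1$ cannot extend over a hemisphere of $S^4$.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{thm:index}
Let $\cA$ be a gapped tensor of index $k$.
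\begin{itemize}
\item[(i)] If $\F=\Q$ and the signs are nontrivial, then $k=\min(d,4)$. Consequently,
$$
cN^{-\min(d,4)}\le\delta_N\le CN^{-\min(d,4)}\qquad(N\ge1).
$$
\item[(ii)] If $\F=\R$, or if $\F=\Q$ and the signs are trivial, then $k\ge4$. In particular, $k=\infty$ when $d\le3$.
\item[(iii)] If $\F=\C$, then $k\ge2$. In particular, $k=\infty$ when $d=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (iii) holds because the unitary group is connected. Let $\F$ be $\R$ or $\Q$. Call an orthonormal basis $\m U$ of the range of $\m P(\theta)$ \emph{normalized} if $\wedge\m U=\omega(\theta)$. Normalized bases form a bundle with the 2-connected fiber $SU(\rho)$, and $\tau$ maps the fiber at $\theta$ to the fiber at $-\theta$. No cell of $\Gamma_{d-1}$ is mapped to itself. The extension principle gives a frame on $\Gamma_{\min(d-1,3)}$, so
\begin{equation}\label{kmin}
k\ge\min(d,4).
\end{equation}

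This proves (ii) for $d\ge4$. Under the hypotheses of (ii) there is a normalized frame on $\Xi$. For $\F=\R$, change the sign of one column where necessary. For $\F=\Q$, choose $\omega$ with $\varepsilon\equiv1$. Now cut each circle at $0$ and $\pi$. In the resulting complex only the vertices are mapped to themselves. If $d\le3$, the frame extends to $\T^d$, which proves (ii).

Suppose that the signs are nontrivial. A frame $\m U$ on $\T^d$ would give $\varepsilon\equiv1$ for $\omega=\wedge\m U$. Hence $k\le d$, and \eqref{kmin} proves (i) for $d\le4$.

Let $d\ge5$, and assume that $\m U$ is a frame on $\Gamma_4$. By Lemma \ref{lem:det}(b), $\wedge\m U=\pm e^{\iota(a\cdot\theta+\psi)}\omega$ with $\psi$ odd. Replace $\omega$ by $\pm e^{\iota a\cdot\theta}\omega$ and $\m U$ by $e^{-\iota\psi/\rho}\m U$. Both remain symmetric, and now $\wedge\m U=\omega$ on $\Gamma_4$.

Since the signs are nontrivial, $\varepsilon(\xi)=-1$ for some $\xi$. On the cube $|x|_\infty\le\pi/2$, consider the frame $\m U'(\xi+x)=\m W(\xi,x)\m U_\xi$. The cube is contractible, so $\wedge\m U'=-e^{\iota\psi'(x)}\omega$ with $\psi'$ continuous and $\psi'(0)=0$. By symmetry $\psi'$ is odd. After multiplying $\m U'$ by $e^{-\iota\psi'/\rho}$, we have $\wedge\m U'=-\omega$. Therefore
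$$
g(x)=\m U'(\xi+x)^*\m U(\xi+x)
$$
is symmetric, unitary and of determinant $-1$ on the 4-skeleton of the cube.

This skeleton is 3-connected. Starting from a pair of opposite vertices and extending over successive hemispheres, we obtain an odd map from $S^4$ into it. Its composition with $g$ contradicts Lemma \ref{lem:BU}. Hence $k\le4$, and (i) follows from \eqref{kmin} and Theorem \ref{thm:rate}.
\end{proof}

\begin{remark}
For a gapped quaternion tensor with $d\le4$, the index is $d$ or $\infty$. In the first case the frame of Theorem \ref{thm:rate} is singular only at the 1-by-1 blocks. The loss $\delta_N$ is then of the order of the reciprocal of the number of slices in the stencil.
\end{remark}

\section{Orthonormal Factors}

Truncating a frame destroys its orthonormality, and applying $\pol$ to the truncation destroys its finite support. In this section we obtain both properties at once.

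\subsection{Reflections of Finite Radius}

We regard symbols as block matrices with $\kappa\times\kappa$ entries, and write $1$ for the identity entry. An \emph{isometry} is a symmetric function $\m U$ with $n\times r$ entries and $\m U^*\m U=\m I$. For $r=1$ we call it a \emph{unit vector}. Let $\m E$ be the constant isometry formed by the first $r$ columns of the identity. A unit vector $\m u$ defines the reflection $\m R(\m u)=\m I-2\m u\m u^*$. We call $\m u$ and $\m R(\m u)$ \emph{elementary} if at most two entries of $\m u$ are not identically zero.

\begin{lemma}\label{lem:round}
Let $n\ge2^{d-1}+2$. There are $\eta_1,C>0$, depending only on $d$, with the following property. If $\m u$ is an elementary unit vector and $N^{d/2}\tail_N(\m u)\le\eta_1$, then some unit vector $\m v$ of radius $6N$ satisfies $\|\m v-\m u\|\le C\tail_N(\m u)$.
\end{lemma}

\begin{proof}
Put $K=2N$, $\m u'=D_N\m u$ and $e=1-\m u'^*\m u'$. Then $e$ is Hermitian of radius $2K$, and
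$$
\|e\|\le(1+3^d)\tail_N(\m u),\qquad \|e\|_1\le(4K+1)^{d/2}\|e\| .
$$
Let $p=2^{d-1}$, and choose $\eta_1$ so that $\|e\|_1\le1/(8p)$. Select $p$ coordinates in which $\m u$ vanishes, and label them by the sign vectors $\nu\in\{\pm1\}^d$ with $\nu_1=1$. Let $\m f$ be the unit vector with entries $p^{-1/2}e^{\iota K\nu\cdot\theta}$ in these coordinates.

We first solve a linear equation. A Hermitian scalar tensor $h$ of radius $2K$ equals $h'+h'^*$, where $h'$ consists of the terms with $a_1<0$ and one half of the terms with $a_1=0$. For such an index $a$, put $\nu_i=1$ if $a_i\le0$ and $\nu_i=-1$ otherwise. Then $|a+K\nu|_\infty\le K$. Place $\sqrt p\,h'_a$ in slice $a+K\nu$ of coordinate $\nu$. This defines a real linear map $\Lambda$ into vectors of radius $K$, and
$$
\m f^*\Lambda h+(\Lambda h)^*\m f=h,\qquad \|\Lambda h\|_1\le\sqrt p\,\|h\|_1,\qquad\|\Lambda h\|\le\sqrt p\,\|h\| .
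$$

Consider the vectors $\m t$ of radius $K$ that are supported on the selected coordinates and satisfy $\|\m t\|_1\le2\sqrt p\,\|e\|_1$. The map $\m t\mapsto\Lambda(e-\m t^*\m t)$ sends this ball into itself, with Lipschitz constant at most $4p\|e\|_1\le1/2$. Its fixed point satisfies
$$
\m f^*\m t+\m t^*\m f+\m t^*\m t=e .
$$
It also satisfies $\|\m t\|\le\sqrt p\,(\|e\|+\|\m t\|_1\|\m t\|)$, and so $\|\m t\|\le2\sqrt p\,\|e\|$.

Put $\m y=\m f+\m t+\m u'$. Then $\m y^*\m y=(1+e)+(1-e)=2$, so $\m y\m y^*-\m I$ is unitary. Hence
$$
\m v=(\m y\m y^*-\m I)\m f=\m u'+\m t+\m y\,\m t^*\m f
$$
is a unit vector of radius $3K$. Finally, $\|\m v-\m u\|\le\tail_N(\m u)+(1+\sqrt2)\|\m t\|$.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $r<n$. There is $\eta_2>0$ with the following property. Let $\m U_0=\m E,\m U_1,\dots,\m U_L$ be isometries with $\|\m U_l-\m U_{l-1}\|_\infty\le\eta_2$. Then
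$$
\m U_L=\m R(\m u_1)\cdots\m R(\m u_q)\m E ,
$$
where the $\m u_i$ are elementary and $q$ depends only on $L,n,r$. Each $\m u_i(\theta)$ is a fixed function of $(\m U_1(\theta),\dots,\m U_L(\theta))$, real analytic near the compact set of all admissible values.
\end{lemma}

\begin{proof}
The matrix
$$
\m G_l=\pol\big(\m U_l\m U_{l-1}^*+(\m I-\m U_l\m U_l^*)(\m I-\m U_{l-1}\m U_{l-1}^*)\big)
$$
is unitary and close to $\m I$, and $\m G_l\m U_{l-1}=\m U_l$. We eliminate its entries below the diagonal, column by column. Let $x$ be the pivot and $y$ the entry to be removed. In these two coordinates put
$$
t=yx^{-1},\quad b=(1+t^*t)^{-1/2},\quad \m z=\begin{pmatrix}b\\tb\end{pmatrix},\quad \m e=\begin{pmatrix}1\\0\end{pmatrix},\quad \m w=(\m z+\m e)(2+2b)^{-1/2}.
$$
Since $b$ is Hermitian, $\m w$ is a unit vector and $\m R(\m w)\m z=-\m e$. Thus $\m R(\m e)\m R(\m w)$ removes $y$, and it equals $\m I$ when $y=0$. For small $\eta_2$ all intermediate matrices stay close to $\m I$. A block triangular unitary matrix is block diagonal, so $\m G_l$ is a product of elementary reflections and a diagonal unitary matrix.

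A diagonal unitary $\m D$ satisfies $\m D\m R(\m u)=\m R(\m D\m u)\m D$, and $\m D\m u$ is elementary when $\m u$ is. So all diagonal factors in $\m G_L\cdots\m G_1$ can be collected on the right as one matrix $\m D$. For a unitary entry $x$,
$$
\begin{pmatrix}x&0\\0&x^*\end{pmatrix}=\m R\Big(\frac1{\sqrt2}\begin{pmatrix}x\\1\end{pmatrix}\Big)\,\m R\Big(\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix}\Big).
$$
Use this identity in the coordinates $(j,n)$ for $j=1,\dots,r$, with $x$ the $j$-th diagonal entry of $\m D$. Since the last row of $\m E$ vanishes, the product of these matrices sends $\m E$ to $\m D\m E$. All the formulas used are real analytic and commute with $\tau$.
\end{proof}

\subsection{Main Results}

We call an isometry \emph{conical} if it is smooth on $\T^d\setminus\Xi$ and, for each $\xi\in\Xi$,
$$
\m U(\xi+x)=\m W_\xi(x)\,\m B_\xi(x/|x|)\qquad(0<|x|\le1/2).
$$
Here $\m W_\xi$ is smooth, symmetric and unitary on the closed ball, and $\m B_\xi$ is smooth, symmetric and isometric on the unit sphere.

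\begin{theorem}\label{thm:iso}
Let $n\ge2^{d-1}+2$ and $d\le2\kappa(n-r)$, and let $\m U$ be an isometry on $\T^d$ that is real analytic or conical. For every $N\ge1$ there is an isometry $\widetilde{\m U}$ of radius $N$ such that
$$
\|\widetilde{\m U}-\m U\|^2\le
\begin{cases}Ce^{-cN}&\text{if $\m U$ is real analytic},\\ CN^{-d}&\text{if $\m U$ is conical}.\end{cases}
$$
\end{theorem}

\begin{proof}
It suffices to obtain radius $CN$ for large $N$. The complex Stiefel manifold of orthonormal $\kappa r$-tuples in $\C^{\kappa n}$ is $2\kappa(n-r)$-connected, and hence $d$-connected. The Stiefel manifold of $r$-tuples in $\F^n$ is connected because $r<n$.

Given a continuous isometry, join its value at each $\xi\in\Xi$ to $\m E$ over $\F$. Cut the circles at $0$ and $\pi$, and apply the extension principle to $\T^d\times[0,1]$. This gives a homotopy of isometries. Sample it finely, and replace each intermediate sample by $\pol$ of a close Fej\'er mean. So every continuous isometry is the end of a chain as in Lemma \ref{lem:factor} whose other members are real analytic.

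Suppose that $\m U$ is real analytic. Then so are the vectors $\m u_i$ of Lemma \ref{lem:factor}, and their tails decay exponentially. Replace them by the vectors $\m v_i$ of Lemma \ref{lem:round}. The isometry $\widetilde{\m U}=\m R(\m v_1)\cdots\m R(\m v_q)\m E$ has radius $12qN$. As all reflections are unitary,
\begin{equation}\label{tele}
\|\widetilde{\m U}-\m R(\m u_1)\cdots\m R(\m u_q)\m E\|\le4\sum_i\|\m v_i-\m u_i\|\le C\sum_i\tail_N(\m u_i).
\end{equation}
This proves the first bound.

Suppose that $\m U$ is conical. Regard the unit ball as the cone over the sphere, and assign the value $\m E$ to its center. The extension principle extends $\m B_\xi$ to a symmetric isometric function on the ball. We may take the extension smooth, by smoothing relative to the boundary, averaging with the reflected function, and applying $\pol$.

Fix a smooth odd map $y$ from $\R^d$ to the unit ball with $y(x)=x/|x|$ for $|x|\ge1$. For $M\ge4$ and $0\le t\le1$, put
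$$
\m U_{M,t}(\xi+x)=\m W_\xi(x)\,\m B_\xi\big((1-t)y(4x)+t\,y(Mx)\big)\qquad(|x|\le1/2),
$$
and put $\m U_{M,t}=\m U$ elsewhere. These are smooth isometries. With $\lambda_M=\operatorname{dist}(\theta,\Xi)+1/M$, they satisfy
$$
|\partial^\alpha\m U_{M,t}|\le C\lambda_M^{-|\alpha|},\qquad \|\m U_{M,t}-\m U_{M,t'}\|_\infty\le C|t-t'|,\qquad\|\m U_{M,1}-\m U\|^2\le CM^{-d},
$$
uniformly in $M$. Moreover, $\m U_{M,0}$ does not depend on $M$.

Join $\m E$ to $\m U_{M,0}$ by a fixed chain, and continue to $\m U_{M,1}$ in equal steps of $t$. The length of this chain does not depend on $M$. By the chain rule, the vectors of Lemma \ref{lem:factor} satisfy $|\partial^\alpha\m u_i|\le C\lambda_M^{-|\alpha|}$. Lemma \ref{lem:tail} gives
$$
\tail_N(\m u_i)^2\le CN^{-2d}\int_{\T^d}\lambda_M^{-2d}\,d\theta\le CN^{-2d}M^d .
$$
Take $M=c_0N$, with $c_0$ so small that Lemma \ref{lem:round} applies. Then \eqref{tele} gives $\|\widetilde{\m U}-\m U_{M,1}\|^2\le CN^{-d}$, and the second bound follows.
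\end{proof}

Let $\delta_N^\perp$ be the infimum of $\|\cA-\mathcal U\star\mathcal S\star\mathcal V^*\|^2-\opt_r$ over tensors of radius $N$ with slices of sizes $n_1\times r$, $r\times r$ and $n_2\times r$, subject to
$$
\mathcal U^*\star\mathcal U=\mathcal V^*\star\mathcal V=\mathcal I .
$$
Here $\mathcal I$ is the tensor with symbol $\m I$.

\begin{theorem}\label{thm:orth}
Let $\cA$ be gapped. Suppose that $n=\min(n_1,n_2)$ satisfies $n\ge2^{d-1}+2$ and $d\le2\kappa(n-r)$. If $k=\infty$, then $\delta_N^\perp\le Ce^{-cN}$. If $k=d$, then $cN^{-d}\le\delta^\perp_N\le CN^{-d}$. One of these conclusions holds for every gapped quaternion tensor with $d\le4$ and $n\ge2^{d-1}+2$.
\end{theorem}

\begin{proof}
The lower bound follows from $\delta_N^\perp\ge\delta_{2N}$. If $k=\infty$, there is a real analytic frame $\m U$.

If $k=d$, the frame $\m U$ in the proof of Theorem \ref{thm:rate} is smooth on $\T^d\setminus\Xi$. We make it conical. For $0<|x|\le1$, write $\m U(\xi+x)=\m W(\xi,x)\m B(x)$. The range of $\m B(x)$ is the range of $\m P(\xi)$. Choose a smooth function $\ell:[0,1]\to[1/2,1]$ with $\ell=1/2$ on $[0,1/2]$ and $\ell(t)=t$ near $1$. Replacing $\m B(x)$ by $\m B(\ell(|x|)x/|x|)$ gives a conical frame.

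The map $\m U\mapsto\pol(\m A^*\m U)$ sends frames of $\cA$ to frames of $\cA^*$, and there is a similar map in the other direction. So $\cA^*$ has the same index, and it has a frame $\m V$ of the same kind. Apply Theorem \ref{thm:iso} to $\m U$ and $\m V$, and put $\m S=\widetilde{\m U}^*(D_N\m A)\widetilde{\m V}$. This has radius $4N$. Since $\m A_r=\m U\m U^*\m A\m V\m V^*$,
$$
\|\widetilde{\m U}\m S\widetilde{\m V}^*-\m A_r\|\le C\big(\|\widetilde{\m U}-\m U\|+\|\widetilde{\m V}-\m V\|+\tail_N(\m A)\big).
$$
Lemma \ref{lem:excess} gives the upper bounds. For $\F=\Q$ and $d\le4$, the condition $d\le4(n-r)$ is automatic, and $k\in\{d,\infty\}$ by \eqref{kmin}.
\end{proof}

\section{Examples and Applications}

\subsection{Application to a Color Filter}

We verify Example \ref{ex}, which is adapted from the lattice Dirac models of \cite{BHZ,QHZ}. First let $d=2$. Put $s=(\sin\theta_1,\sin\theta_2)$ and
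\begin{equation}\label{dirac}
\mu=1-\cos\theta_1-\cos\theta_2,\qquad q=\iota\Psi(s_1\mathtt i+s_2\mathtt j),\qquad \m H=\begin{pmatrix}\mu&q\\q^*&-\mu\end{pmatrix}.
\end{equation}
The symbol is $2\Psi(\mathtt k\m I)(\m H+3\m I)$. The constant factor $2\Psi(\mathtt k\m I)$ does not affect the signs, and we omit it. We have $\m H^2=\ell^2\m I$, where
$$
\ell^2=\mu^2+|s|^2=1+2(1-\cos\theta_1)(1-\cos\theta_2),\qquad 1\le\ell\le3 .
$$
The singular values are $3\pm\ell$, each of multiplicity two, so the tensor is gapped. The functions
$$
\m U_+=\frac1{\sqrt{2\ell(\ell+\mu)}}\begin{pmatrix}\ell+\mu\\q^*\end{pmatrix},\qquad
\m U_-=\frac1{\sqrt{2\ell(\ell-\mu)}}\begin{pmatrix}q\\\ell-\mu\end{pmatrix}
$$
are frames on $\T^2\setminus\{0\}$ and near $0$, respectively. On the overlap, $\m U_-=\m U_+\,q/|s|$ and $\det(q/|s|)=-1$. So $\omega=\wedge\m U_+$ extends continuously to the origin as $-\wedge\m U_-$. Hence $\varepsilon(0)=-1$, and the other three signs are $+1$.

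These signs are nontrivial. They remain so for $d>2$, when the symbol is constant in $\theta_3,\dots,\theta_d$. Theorem \ref{thm:index}(i) gives the rate $N^{-\min(d,4)}$. By Remark \ref{rem:open}, this rate holds on an open set of tensors of radius one.

The other polynomial rates in the table of Section 1.2 are attained by variants of $\m H+C\m I$ with $C$ large. For $\F=\C$, take the scalar $q=s_1+\iota s_2$ in \eqref{dirac}. The transition function $q/|s|$ has winding number one, so the first Chern number is nonzero on a 2-torus in $\Gamma_2$. Hence $k=2$ for all $d\ge2$.

For $\F=\R$, take $\mu=3-\sum_{j\le4}\cos\theta_j$ and $q=\iota\Psi(s_1\mathtt i+s_2\mathtt j+s_3\mathtt k+s_4)$. The transition function generates $\pi_3(U(2))$, so the second Chern number on $\T^4$ is $\pm1$. Replace each quaternion entry by its real 4-by-4 representation, and take $r=4$. This doubles the bundle and its Chern number. Hence $k=4$ for all $d\ge4$.

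\subsection{Application to Periodic Grids}

Let $\cA$ be gapped and of radius $K$, and regard it as an $n_1\times n_2\times m\times\cdots\times m$ array. Let $\delta_{N,m}$ be the least squared error of factors of radius $N$, minus the least squared error of unrestricted factors. If $N\ge K$ and $m\ge4N+1$, then
\begin{equation}\label{periodic}
|\delta_{N,m}-\delta_N|\le Ce^{-cm}.
\end{equation}

Indeed, the residual of factors of radius $N$ has radius $2N$. It does not wrap around, so its norm is the same as on $\Z^d$. The finite frequency grid always has a frame. The unrestricted optimum is therefore the average of $\kappa^{-1}|\m A-\m P\m A|^2$ over that grid. This function is real analytic, so its average differs from $\opt_r$ by $O(e^{-cm})$.

By \eqref{periodic}, the rates of Theorems \ref{thm:rate} and \ref{thm:index} hold for the finite block circulant matrices when $N$ is large, uniformly in $m\ge4N+1$.

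\subsection{Application to Wannier Functions}

A real analytic symmetric family of orthogonal projectors, other than $0$ and $\m I$, is the symbol of a gapped tensor. Its measurable frames correspond to the translation invariant orthonormal Wannier bases of a lattice model. For $\F=\Q$, symmetry of the frame means that the basis consists of time-reversal pairs.

For $s>0$, the moment $\sum_a|a|_\infty^{2s}|\mathcal U_a|^2$ is finite exactly when $\sum_NN^{2s-1}\tail_N(\mathcal U)^2$ is finite. By Theorem \ref{thm:rate}, a basis with this moment finite exists if and only if $s<k/2$. For a nonzero first Chern class and $d\le3$, this recovers the threshold $s=1$ of \cite{MPPT}.

For a nontrivial Kane--Mele invariant, Theorem \ref{thm:index} gives the threshold $s=\min(d,4)/2$. Thus such a model has no time-reversal symmetric Wannier basis with finite second moment when $d=2$, and it always has one when $d\ge3$.

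\section{Conclusion}

For every gapped tensor, and for almost every tensor of a given finite radius, factors of radius $N$ approach the error of the truncated tensor SVD either exponentially fast or at an exact integer power of $1/N$. For gapped quaternion tensors with $d\le3$, the signs at the 1-by-1 blocks decide between the exponential rate and $N^{-d}$. For gapped quaternion tensors with $d\le4$ and enough rows and columns, exact orthonormality of the factors does not change the order of the loss.

The constants depend on the tensor and have not been estimated. We have not treated the null set of gapless tensors excluded in Theorem \ref{thm:generic}. For orthonormal factors, we have not determined the rate when the gap closes, when $k<d$, or when the size conditions of Theorem \ref{thm:orth} fail.

\end{document}
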